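# Sharp Worst-Case Search Time for Genetic Programming Systems with Dynamically Scaled Operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schmitt and Droste proved that a genetic programming system with annealed mutation and crossover converges to global optima. This work determines how long such a system needs in the worst case until it first evaluates an optimum. The parameter is the number $q$ of distinct subexpressions of an optimal program, *i.e.*, its size as a circuit. We consider a fixed alphabet of maximal arity $d\ge2$, subtree crossover and subtree mutation at uniformly chosen nodes, and rank-based fitness. The generator of random programs must satisfy two mild conditions.

Under the original schedule, the worst-case time is doubly exponential in $q$. If that schedule is traversed slowly enough, then convergence is retained and the worst-case time falls to $d^{(d-1)q^2+O(q\log q)}$. Our main lower bound shows that no choice of population size, mutation rates, crossover rates and selection exponents improves this number of evaluations, not even the leading constant of the exponent. We also locate the annealing speed at which the quadratic exponent is lost, and show that the time is doubly exponential under every schedule without crossover.

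**Categories and Subject Descriptors:** I.2.2 [**Automatic Programming**]: program synthesis.

**General Terms:** Algorithms, Theory

**Keywords:** Genetic programming, subtree crossover, annealing, lower bounds.

## 1. INTRODUCTION

**1.1. Convergence and search time.** The systems studied in [14] keep a population of $s$ programs, called creatures, of unrestricted size. They have the following form:

```
p = s independent random creatures;
for (t = 1, 2, ...) {
  p = mutation(μ_t, p);
  p = crossover(χ_t, p);
  p = selection(g_t, p);   (* fitness is evaluated here *)
};
```

Schmitt and Droste let the rates $\mu_t,\chi_t$ decay polynomially and let the selection exponent $g_t$ grow logarithmically. They prove that, along a prescribed sequence of times, the population concentrates on global optima. They give no bound on the time needed. In their argument, optima are supplied by mutation, which can draw any creature from scratch, while crossover is a perturbation that has to be controlled.

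A program with $q$ distinct subexpressions can have exponentially many nodes, so drawing it from scratch can take doubly exponential time. However, the model of [14] expressly allows crossover to change a uniform population. Crossing a tree with a copy of itself duplicates a subexpression. We ask how much this can improve the search, and how much of the improvement survives annealing.

Rigorous time bounds for tree-based genetic programming mostly concern mutation-only algorithms on particular problems; see the survey [11]. Kötzing *et al.* [7] prove a benefit of a concatenation crossover. Perfect trees, which are our hard targets, underlie the royal tree problem [13] and the Max problem [5, 8]. Dang, Kalkreuth and Opris [4] recently showed that a graph representation gives an exponential speed-up on Max. These problems guide the search by their fitness values, whereas our upper bounds hold for all rankings of programs.

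Both mechanisms analyzed below have been seen empirically. Langdon and Banzhaf [10] found many repeated subtrees in evolved programs, and Daida and Hilss [3] studied the restricted range of tree shapes that standard genetic programming reaches. Angeline [1] asked whether subtree crossover is merely a form of mutation. We know of no earlier matching worst-case bounds for genetic programming with standard subtree crossover.

**1.2. Outline of new results and proofs.** Let $T_q$ be the worst median number of generations until an optimum is evaluated, taken over all instances that have an optimum with at most $q$ distinct subexpressions.

A *clock* $\tau$ lets generation $t$ use the parameters which the formulas of [14, Sec. 4.1] assign to time $\tau(t)$. It has *speed* $\beta\in(0,1]$ if $\log\tau(t)\sim(\log t)^\beta$. The algorithm of [14] has speed $1$. Slower clocks amount to lengthening its inner loop. Section 2 contains the precise definitions.

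**1.2.1. Theorem.** *Consider the rank-based system of section 2, with maximal arity $d\ge2$ and a generator satisfying* (G1) *and* (G2). *As $q\to\infty$, the following hold uniformly over all population sizes $s$ and all schedules:*

1. $sT_q\ge d^{(d-1)q^2-O(q\log q)}$.
2. *If crossover is never applied, then* $sT_q\ge\exp(\Omega(d^{q/2}))$.

*Now fix admissible parameters (section 2.4) and a clock.*

3. *If $\tau(t)=\lceil\log(t+1)\rceil$, then* $\log_dT_q=(d-1)q^2+O(q\log q)$.
4. *If the speed is $\beta<1/2$, then* $\log_dT_q=(1+o(1))(d-1)q^2$.
5. *If the speed is $\beta\in[1/2,1)$, then* $\log T_q=\Theta(q^{1/(1-\beta)})$.
6. *If the speed is $1$, then* $\log_d\log T_q=q+O(\log q)$.

*In cases 3–6, on every instance, the probability that the population is uniform and optimal tends to $1$ as $t\to\infty$.*

For binary functions, the best achievable worst-case time is thus $2^{(1+o(1))q^2}$. Statement 1 cannot be obtained by counting targets: there are only $q^{O(q)}$ creatures with $q$ distinct subexpressions, so enumerating circuits takes time $2^{O(q\log q)}$. The quadratic exponent is a cost of the tree operators.

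The time bounds concern the first evaluation of an optimum. We do not claim that the population has concentrated by then.

Section 3.2 builds an arbitrary creature from a small seed by crossing creatures with their own copies. Sections 3.3–3.4 contain the main argument, a potential function showing that this construction is essentially optimal for perfect trees. The potential weighs nearly perfect subtrees, and every gain in it is charged to the destruction of a nearby subtree. Section 4 derives the time bounds.

Balancing creation against destruction of tree fragments is the viewpoint of schema theory [12]. Turning an exponential potential into a hitting-time bound is standard drift analysis [6]. Pricing a path by its exceptional steps is familiar from Cerf's theory of annealed genetic algorithms [2].

## 2. NOTATION AND PRELIMINARIES

**2.1. The alphabet and creatures.** Creatures are S-expressions [9] over a finite alphabet of maximal arity $d\ge2$. Fix a function symbol $a$ of arity $d$ and a terminal $x$. Nodes are identified with their addresses, and a node counts as its own ancestor.

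We write $|c|$ for the number of nodes of $c$, and $c|_u$ for the subtree consisting of $u$ and all its descendants. The *graft* $c[u\leftarrow r]$ replaces $c|_u$ by the creature $r$. Let $q(c)$ be the number of distinct subtrees of $c$.

The *perfect trees* are $P_0=x$ and $P_{h+1}=a(P_h,\dots,P_h)$. Thus $q(P_h)=h+1$. A node of $P_h$ has *height* $j$ if its subtree is $P_j$. Let $\lambda(c)$ be the largest $j\ge1$ such that $P_j$ is a subtree of $c$, or $0$ if there is none.

**2.1.1. Lemma.** *Let $c,r$ be creatures and $u$ a node of $c$.*

1. $\lambda(c[u\leftarrow r])\le1+\max\{\lambda(c),\lambda(r)\}$.
2. *For $j\ge1$, at least $d^{j-1}$ nodes of $P_j$ carry a subtree different from $r$.*

PROOF: A copy of $P_j$ in the graft that is inherited from neither $c$ nor $r$ is rooted at a proper ancestor of $u$. One of its children lies off the path to $u$, and is a copy of $P_{j-1}$ in $c$. For statement 2, take all nodes of height $0$ or all nodes of height $1$. Q.E.D.

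**2.2. Random creatures.** Let $\xi$ denote a random creature and $\nu$ its law. We assume for some constant $\kappa\ge1$:

- **(G1)** $\nu(c)\ge(|c|+1)^{-\kappa|c|}$ for every creature $c$.
- **(G2)** For every $j\ge 0$, the expected number of copies of $P_j$ in $\xi$ is at most $\kappa\exp(-d^j/\kappa)$.

Both conditions hold if labels are drawn recursively and independently from a strictly positive distribution of mean arity below $1$. They also hold if the depth is Poisson distributed, as suggested in [14], and labels are drawn uniformly subject to that depth, provided there are at least two terminals. In the latter case $\mathbb E|\xi|<\infty$, and given the shape, $d^j$ specified leaves all read $x$ with probability at most $2^{-d^j}$.

Only the upper bounds and the convergence statement need (G1) in full. Condition (G2) keeps the generator from supplying the hard targets directly.

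Put $K=\kappa^2$. We call a random creature $R$ a *source* if

$$\Pr(R=P_j)\le Kd^{-j}\qquad\text{for all }j\ge0.\tag{1}$$

By (G2), $\xi$ is a source. The subtree at a uniformly chosen node of any fixed creature is also a source, because copies of $P_j$ are disjoint and have at least $d^j$ nodes.

**2.3. Populations and operators.** The population size $s\ge4$ is even. Positions in the population are called *spots*. An *instance* is a real function $\Phi$ on creatures, the raw fitness, which attains its maximum. Let $\mathcal I_q$ be the set of instances having a maximizer $c$ with $q(c)\le q$.

*Mutation* acts on each spot independently with probability $\mu_t$. With fixed probability $\mu_o\in(0,1]$, it replaces the creature by a fresh sample of $\xi$. Otherwise it grafts such a sample at a uniformly chosen node.

*Crossover* acts on each pair of spots $(1,2),(3,4),\dots$ independently with probability $\chi_t$. It picks a uniform node in each parent, independently, and swaps the two subtrees.

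*Selection* makes $s$ independent draws from $p=(c_1,\dots,c_s)$. A spot holding $c$ has weight $f(c,p)^{g_t}$, where $f(c,p)=\#\{\sigma:\Phi(c_\sigma)\le\Phi(c)\}$ is the rank.

Let $T$ be the first generation in which an optimum is submitted to selection, and set

$$T_q=\sup_{\Phi\in\mathcal I_q}\min\{N:\Pr(T\le N)\ge1/2\}.$$

**2.4. Schedules and clocks.** A *schedule* is any choice of $\mu_t,\chi_t\in[0,1]$ and $g_t\ge0$. It may depend on $q$ and on the history of the run.

Put $\rho=s/(s-1)$. As in [14, Secs. 4.1, 4.3], parameters $m\in\mathbb N$ and $B>0$ are *admissible* for $s$ if

$$\gamma:=\frac1s\min\Big\{\frac{s}{2m}-1,\ sB\log\rho+\frac1m-1\Big\}>0.\tag{2}$$

A *clock* is a non-decreasing unbounded function $\tau:\mathbb N\to\mathbb N$. It defines the schedule

$$\mu_t=\tau(t)^{-1/s},\qquad\chi_t=\mu_t^{1/m},\qquad g_t=B\log\tau(t).\tag{3}$$

The algorithm of [14] holds the value $\tau$ fixed for $O(\tau\log\log\tau)$ generations and then updates it to the current time. Its clock therefore has speed $1$.

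The letter $C$ denotes positive constants that may change from line to line. In sections 3.3, 3.4, 4.1 and 4.2 they depend only on $d$ and $\kappa$. Elsewhere they may also depend on $s,m,B,\mu_o$ and the clock, but never on the instance.

## 3. THE GENETIC OPERATORS

**3.1. One generation under a clock.** A single draw of selection picks any given spot with probability at least $s^{-1-g_t}$, and a given spot of top rank with probability at least $1/s$. Distinct ranks have ratio at least $\rho$. Hence, with probability at least $1-s^2\rho^{-g_t}$, all $s$ draws have top rank.

**3.1.1. Lemma.** *Use line (3) with admissible parameters, and let $\tau(t)\ge2$. Whatever the population before generation $t$:*

1. *If $c$ is optimal, then the generation ends with $(c,\dots,c)$ with probability at least $\nu(c)\mu_t/C$.*
2. *The probability that it ends with some creature strictly worse than all creatures present before is at most $C\mu_t\tau(t)^{-\gamma}$.*

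PROOF: For statement 1, let mutation replace spot 1 by $c$, let the first pair not be crossed, and let all draws pick spot 1. This has probability at least $\mu_t\mu_o\nu(c)(1-2^{-1/(sm)})s^{-s}$.

Call a pair *touched* if it is mutated or crossed. Pairs are touched independently, each with probability at most $3\chi_t$. If not all pairs are touched, then an old creature reaches selection. The event in statement 2 then requires both a touched pair and a draw below top rank. Its probability is therefore at most

$$(3\chi_t)^{s/2}+\tfrac32s\chi_t\cdot s^2\rho^{-g_t}.$$

Now apply lines (2) and (3). Q.E.D.

**3.2. Crossover as a copying device.** Crossing $(c,c)$ at prescribed nodes $u,v$ has probability $|c|^{-2}$, and the first child is $c[u\leftarrow c|_v]$. We call this a *copy step*.

**3.2.1. Lemma.** *Let $q(c^*)=q$. There are creatures $c^0,\dots,c^k=c^*$, each obtained from its predecessor by a copy step, such that $k\le dq$, $|c^0|\le dq+1$ and*

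$$\prod_{i<k}|c^i|^2\le d^{(d-1)q(q+1)}(2dq)^{2dq}.\tag{4}$$

PROOF: List the distinct subtrees as $b_1,\dots,b_q=c^*$ in order of size. The children of $b_i$ occur earlier in the list, so $|b_i|\le d^i-1$ by induction. For each $j<q$, choose an index $\pi(j)>j$ and an argument position of $b_{\pi(j)}$ at which $b_j$ stands.

Build $c^0$ from nodes $z_1,\dots,z_q$, where $z_i$ carries the root label of $b_i$. Attach $z_j$ to $z_{\pi(j)}$ at the chosen position. Call all remaining argument positions *open*, and fill them with $x$. If $z_i$ has $e_i$ open positions, then $e_1=0$ and $e_i\le d-\#\pi^{-1}(i)$.

In stage $i=2,\dots,q$, treat the open positions of $z_i$ one by one. If such a position should hold $b_j$, then $j<i$, and we copy the subtree at $z_j$ into it. By induction, after stage $i$ the subtree at $z_j$ equals $b_j$ for every $j\le i$.

There are at most $dq$ steps in total. During stage $i$, the size is at most $dq+1+dq\,d^i\le2dq\,d^i$. Finally, $\pi(j)\ge j+1$ gives

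$$\sum_i ie_i\le d\sum_{i=2}^qi-\sum_{j<q}\pi(j)\le(d-1)\frac{q(q+1)}2.$$

This yields line (4). Q.E.D.

**3.3. A potential for perfect trees.** Fix a target height $H$. Let $h_0$ be the least integer with

$$d^{h_0}\ge12d^5(H+K).\tag{5}$$

Then $h_0=O(\log H)$. We take $H$ so large that $H\ge h_0+4$. For $h>h_0$, put $\epsilon_h=d^{h_0-h}\le1/d$.

A *mismatch* of $c$ with $P_h$ is a node of both trees at which the labels differ, although they agree at all its proper ancestors. A graft at $u$ preserves every mismatch of which $u$ is not an ancestor. For $c\ne P_h$, let $\delta_h(c)$ be the height in $P_h$ of the lowest common ancestor of all mismatches. Define the *score*

$$\psi_h(c)=\begin{cases}1,&c=P_h,\\ \epsilon_h\max\{d^{-\delta_h(c)},\epsilon_h\},&c\ne P_h.\end{cases}\tag{6}$$

Scores are integer powers of $d$ and are at least $\epsilon_h^2$. Call $c$ *$h$-good* if $\psi_h(c)>\epsilon_h^2$. An imperfect $h$-good creature has $\delta_h(c)<h$. Hence it has root label $a$, it has $d-1$ children equal to $P_{h-1}$, and its remaining child $c'$ satisfies $\delta_{h-1}(c')=\delta_h(c)$.

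Set $w_{h_0+1}=1$ and $w_{h+1}=w_h\epsilon_h^{-2(d-1)}$. Then

$$w_k=d^{(d-1)(k-h_0)(k-h_0-1)}.\tag{7}$$

For $h_0<h<H$ and $c=a(c^1,\dots,c^d)$, put

$$\overline W_{h+1}(c)=w_{h+1}\prod_{i=1}^d\psi_h(c^i).$$

Let $W_{h+1}(c)=\overline W_{h+1}(c)$ if at least two of the $c^i$ are $h$-good. In all other cases, including any other root label, let $W_{h+1}(c)=0$. The potential is

$$Y(c)=\sum_{v\in c}\ \sum_{k=h_0+2}^HW_k(c|_v).\tag{8}$$

We call $k$ the *level* of a term. Observe that $W_k(P_k)=w_k$, so $Y(P_H)\ge w_H$.

The next three lemmata bound the rate of repair, bound the rate of damage, and connect the two.

**3.3.1. Lemma.** *Let $R$ be a source, $h_0<h<H$, and $c^u=c[u\leftarrow R]$. Then*

$$\sum_{u\in c}\mathbb E\big[\psi_h(c^u)\,\mathbf 1\{\psi_h(c^u)>\psi_h(c)\}\big]\le2(H+K)\,\epsilon_h^{-1}\psi_h(c).$$

PROOF: For $c=P_h$ the sum is $0$. Otherwise, let $z$ be the lowest common ancestor of the mismatches, and let $\delta=\delta_h(c)$. Choose two mismatches, possibly equal, whose lowest common ancestor is $z$. If both survive a graft, then the score does not increase. So only their ancestors contribute to the sum, and there are at most $2H$ of these.

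An outcome other than $P_h$ has score at most $\epsilon_h\le\epsilon_h^{-1}\psi_h(c)$. Such outcomes contribute at most $2H\epsilon_h^{-1}\psi_h(c)$.

The outcome $P_h$ requires that $u$ is the ancestor of $z$ of some height $j\ge\delta$, and that $R=P_j$. By lines (1) and (6), it contributes at most

$$\sum_{j\ge\delta}Kd^{-j}\le2Kd^{-\delta}\le2K\epsilon_h^{-1}\psi_h(c).$$

Q.E.D.

**3.3.2. Lemma.** *If $W_k(c)>0$, then for every creature $r$ there are at least $d^{k-3}$ non-root nodes $u$ with $W_k(c[u\leftarrow r])\le W_k(c)/2$.*

PROOF: Put $h=k-1$. Take an $h$-good child $b$ of $c$, and a child of $b$ equal to $P_{h-1}$. By Lemma 2.1.1.2, grafting $r$ alters this copy of $P_{h-1}$ for at least $d^{h-2}$ choices of $u$.

If $b$ was perfect, then its score falls from $1$ to at most $\epsilon_h$. Otherwise, $b$ now has mismatches in two different children, and its score falls to $\epsilon_h^2$ from a larger power of $d$. In both cases the score is at least halved. The other children of $c$ are unchanged. Q.E.D.

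**3.3.3. Lemma.** *Let $h_0+3\le h<H$. Suppose that $c$ has root label $a$ and at least one $h$-good child. Then, for some $i\in\{0,1,2\}$, a node $v$ at depth $i$ satisfies*

$$W_{h+1-i}(c|_v)\ge\overline W_{h+1}(c).$$

PROOF: If two children are $h$-good, take $i=0$. Otherwise, let $b$ be the only $h$-good child. Then

$$\overline W_{h+1}(c)=w_{h+1}\epsilon_h^{2(d-1)}\psi_h(b)=w_h\psi_h(b).$$

The creature $b$ has $d-1$ perfect children and one further child $b'$. Either $b$ and $b'$ are both perfect, or $\delta_{h-1}(b')=\delta_h(b)$. Since $\epsilon_{h-1}>\epsilon_h$, we get $\psi_{h-1}(b')\ge\psi_h(b)$. Hence $\overline W_h(b)\ge\overline W_{h+1}(c)$.

If $b$ has two $(h-1)$-good children, take $i=1$. If not, then $d=2$ and $\psi_{h-1}(b')=\epsilon_{h-1}^2$. In that case

$$\overline W_h(b)=w_h\epsilon_{h-1}^2=w_{h-1}=W_{h-1}(P_{h-1}),$$

and the perfect child of $b$ serves with $i=2$. Q.E.D.

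**3.4. The drift inequality.** Define $\Delta(c,u,r)$ by

$$Y(c[u\leftarrow r])=Y(c)-Y(c|_u)+Y(r)+\Delta(c,u,r).\tag{9}$$

Thus $\Delta$ is the total change of those terms in line (8) that belong to proper ancestors of $u$.

**3.4.1. Proposition.** *For every creature $c$ and every source $R$,*

$$\frac1{|c|}\sum_{u\in c}\mathbb E\,\Delta(c,u,R)\le C\log H.$$

PROOF: For a node $v$ and a level $k$, consider the change of $W_k(c|_v)$ caused by grafting $R$ at a node $u$ strictly below $v$. Let $I(v,k)$ and $D(v,k)$ be the expectations of its positive and negative parts, each summed over these $u$. Then

$$\sum_u\mathbb E\,\Delta(c,u,R)=\sum_{v,k}\big(I(v,k)-D(v,k)\big).$$

Lemma 3.3.2 gives

$$D(v,k)\ge\tfrac12d^{k-3}W_k(c|_v).\tag{10}$$

Let $k\ge h_0+4$ and $h=k-1$. A graft changes only one child of $v$. So an increase of $W_k$ requires that $v$ is labeled $a$, that $v$ already has an $h$-good child, and that the score of the changed child increases. The new value is at most $\overline W_k(c|_v)$ times the ratio of that child's new and old scores. Applying Lemma 3.3.1 to each of the $d$ children gives

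$$I(v,k)\le2d(H+K)\,d^{k-1-h_0}\,\overline W_k(c|_v).$$

Whenever $I(v,k)>0$, Lemma 3.3.3 provides a node $v'$ at distance $i\le2$ below $v$ such that $W_{k'}(c|_{v'})\ge\overline W_k(c|_v)$ for $k'=k-i$. Charge $I(v,k)$ to $(v',k')$. The triple $(v',k',i)$ determines $(v,k)$, so each pair is charged at most three times. As $k-1\le k'+1$, its total charge is at most

$$6d(H+K)\,d^{k'+1-h_0}\,W_{k'}(c|_{v'})\le\tfrac12d^{k'-3}W_{k'}(c|_{v'})\le D(v',k'),$$

by lines (5) and (10).

The levels $k=h_0+2$ and $k=h_0+3$ remain. For these, $W_k\le d^{6(d-1)}$ by line (7). Moreover, $W_k(c|_v)$ depends only on labels within distance $k$ below $v$, so one graft changes it at no more than $k$ proper ancestors. These two levels therefore contribute at most $2(h_0+3)d^{6(d-1)}|c|$. Q.E.D.

**3.4.2. Proposition.** *We have $\mathbb EY(\xi)\le C$. One mutation or one crossover increases the sum of $Y$ over the population by at most $C\log H$ in expectation.*

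PROOF: A node with $W_k>0$ has a grandchild carrying $P_{k-2}$. By (G2) and line (7),

$$\mathbb EY(\xi)\le\sum_{k\ge2}d^{(d-1)k^2}\kappa\exp(-d^{k-2}/\kappa)\le C.$$

This handles replacement by a random creature. Together with line (9) and Proposition 3.4.1, it also handles subtree mutation.

For crossover of $c,c'$ at nodes $u,u'$, add line (9) for the two children. The potentials of the exchanged subtrees cancel, which leaves

$$\Delta(c,u,c'|_{u'})+\Delta(c',u',c|_u).$$

In each term, the inserted subtree is a source that is independent of the uniform graft position. Apply Proposition 3.4.1 twice. Q.E.D.

## 4. THE TIME TO REACH GLOBAL OPTIMA

**4.1. A lower bound for all schedules.** The *needle* of height $H$ is the instance with $\Phi(P_H)=1$ and $\Phi=0$ elsewhere. It belongs to $\mathcal I_{H+1}$.

**4.1.1. Theorem.** *On the needle of sufficiently large height $H$, for every population size, every schedule and every $N$,*

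$$\Pr(T\le N)\le CsN\log H\cdot d^{-(d-1)(H-h_0)(H-h_0-1)}.$$

PROOF: Let $Y_t$ be the sum of $Y$ over the population submitted to selection in generation $t$. If $t<T$, then all its creatures have equal fitness. So each spot has one expected copy, and selection preserves the expected sum.

By Proposition 3.4.2, $\mathbb EY_1\le Cs\log H$, and on $\{t<T\}$ the conditional expectation of $Y_{t+1}-Y_t$ is at most $Cs\log H$. Hence

$$\mathbb EY_{\min(T,N)}\le CsN\log H.$$

Since $Y_T\ge w_H$, Markov's inequality and line (7) finish the proof. Q.E.D.

Taking $H=q-1$ proves statement 1 of Theorem 1.2.1, and thereby the lower bounds in statements 3 and 4.

**4.1.2. Remark.** The proof applies to every selection rule that gives each spot one expected copy when all raw fitness values agree. Tournament selection with random tie-breaking is an example. It does not cover rules that inspect size or shape, such as parsimony pressure.

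**4.2. A lower bound without crossover.** Consider the needle again, with $\chi_t=0$. Put $j=\lfloor H/2\rfloor$ and $M=d^{H-j}$.

**4.2.1. Proposition.** *For $H\ge2$, every population size and every schedule without crossover,*

$$\Pr(T\le N)\le s(N+1)\big(\kappa e^{-d^j/\kappa}+2^{-M/(4d+1)}\big).$$

PROOF: Replace by $x$ every sample of $\xi$ that contains $P_j$. By (G2), this alters the first $N$ generations with probability at most $s(N+1)\kappa e^{-d^j/\kappa}$.

Let $k(c)\le M$ count the nodes at depth $H-j$ that carry $P_j$, and write $k=k(c)$. Grafting a creature without $P_j$ raises $k$ by at most $1$. It can do so only at a node within distance $j$ strictly below one of the other $M-k$ addresses at that depth. There are at most $2d^j(M-k)$ such nodes. By Lemma 2.1.1.2, the graft lowers $k$ at no fewer than $kd^{j-1}$ nodes.

Summed over all graft positions, the change of $2^k$ is therefore at most

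$$2^k\big(2d^j(M-k)-\tfrac12kd^{j-1}\big).$$

This is non-positive for $k\ge M':=4dM/(4d+1)$. For smaller $k$, a graft increases $2^k$ by at most $2^{M'}$. Complete replacement does not increase $2^k$.

Now use the stopping argument of Theorem 4.1.1 for the population sum of $2^{k(c)}$. This sum starts at $s$, gains at most $s2^{M'}$ per generation in expectation, and is at least $2^M$ at time $T$. Q.E.D.

This proves statement 2 of Theorem 1.2.1.

**4.3. A lower bound for fast clocks.** We now penalize the intermediate products of copying. Let $\Phi(P_H)=1$, and $\Phi(c)=-\lambda(c)$ for all other $c$. This instance also belongs to $\mathcal I_{H+1}$.

**4.3.1. Theorem.** *Fix admissible parameters and a clock of speed $\beta$. Put*

$$N=\begin{cases}\big\lfloor\exp\big((\gamma H/12)^{1/(1-\beta)}\big)\big\rfloor,&\beta<1,\\ \big\lfloor\exp(d^H/H)\big\rfloor,&\beta=1.\end{cases}$$

*On the above instance, $\Pr(T\le N)\to0$ as $H\to\infty$.*

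PROOF: Until $P_H$ is submitted to selection, the run coincides with the run for raw fitness $-\lambda$. We analyze the latter, for which $x$ is optimal.

Let $\Lambda_t$ be the largest value of $\lambda$ in the population after generation $t$. Call $t$ a *reset* if $\Lambda_t=0$, and a *rise* if $\Lambda_t>\Lambda_{t-1}$. Let $\tau(t)\ge2$. By Lemma 3.1.1, conditionally on the past, a reset has probability at least $\mu_t/C$, and a rise has probability at most $C\mu_t\tau(t)^{-\gamma}$.

Put

$$j=\lceil\log_d(2\kappa\log N)\rceil,\qquad\ell=\lfloor(H-j-2)/2\rfloor.$$

If $\beta<1$, then $j=O(\log H)$ and eventually $\ell\ge H/3$. If $\beta=1$, then $j\le H-\log_dH+O(1)$. In both cases $\ell\to\infty$, and for large $H$,

$$\gamma\ell\ge4(\log N)^{1-\beta}.\tag{11}$$

By (G2), except with probability $s(N+1)\kappa N^{-2}=o(1)$, no sample of $\xi$ used up to generation $N$ contains $P_j$. Suppose this holds. By Lemma 2.1.1.1, every creature submitted in generation $t+1\le N$ then satisfies $\lambda\le\max\{\Lambda_t,j\}+2$.

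If one of them is $P_H$, then $\Lambda_t\ge H-2$. The quantity $\max\{\Lambda,j\}$ equals $j$ initially and at every reset. It increases only at rises, and then by at most $2$. Consequently,

$$\text{at time }t,\text{ at least }\ell\text{ rises have occurred since the last reset or the start.}\tag{12}$$

In particular, $t\ge\ell$.

We bound the unconditional probability of event (12) for fixed $t\in[\ell,N]$. Consider the last $L=\lceil(\log t)^2/\mu_t\rceil$ generations up to $t$. For large $H$ we have $L\le t/2$, and throughout this window the clock reads $\tau(t)^{1-o(1)}$. Event (12) requires that the window contains either no reset or at least $\ell$ rises.

The first alternative has probability at most $\exp(-(\log t)^2/C)\le t^{-2}$. A union bound over sets of $\ell$ generations bounds the second by

$$\big(CL\,\tau(t)^{-1/s-\gamma+o(1)}\big)^\ell\le\exp\big(-\tfrac\gamma2\ell(\log t)^\beta\big)\le t^{-2},$$

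where the last step uses line (11). Finally, $\sum_{t\ge\ell}2t^{-2}\to0$. Q.E.D.

This proves the lower bounds in statements 5 and 6 of Theorem 1.2.1.

**4.4. Matching upper bounds.**

**4.4.1. Proposition.** *Use line (3), and let $\Phi\in\mathcal I_q$ with $q\ge2$. Suppose that $2\le\tau(t)\le\bar\tau$ throughout a block of $dq+1$ consecutive generations. Whatever the population before the block, an optimum is submitted to selection during the block with probability at least*

$$d^{-(d-1)q^2}(q\bar\tau)^{-Cq}.$$

PROOF: Apply Lemma 3.2.1 to an optimum $c^*$ with $q(c^*)\le q$. In the first generation, let mutation replace spot 1 by $c^0$, let the first pair not be crossed, and let selection copy spot 1 into spots 1 and 2. By (G1) and section 3.1, this has probability at least

$$\mu_t\mu_o\nu(c^0)(1-\chi_t)s^{-2-2g_t}\ge q^{-Cq}\bar\tau^{-C}.$$

Suppose now that spots 1 and 2 hold $c^i$. Let neither be mutated, let crossover perform the copy step to $c^{i+1}$, and let selection again copy spot 1 into both spots. This has probability at least

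$$(1-\mu_t)^2\chi_t\,|c^i|^{-2}s^{-2-2g_t}\ge\bar\tau^{-C}|c^i|^{-2}.$$

Multiply these bounds and use line (4). Q.E.D.

Divide the generations in $(N/2,N]$ into disjoint blocks. For large $q$, Proposition 4.4.1 then shows that $T_q\le N$ whenever

$$\log N\ge(d-1)q^2\log d+Cq\log q+Cq\log\tau(N).\tag{13}$$

Line (13) holds for large $q$ with the following choices, where $A$ is a sufficiently large constant:

- For the logarithmic clock, take $\log N=(d-1)q^2\log d+Aq\log q$. Here $\tau(N)=O(q^2)$.
- For $\beta<1/2$, take $\log N=(1+\varepsilon)(d-1)q^2\log d$ with any fixed $\varepsilon>0$. The last term in line (13) is $O(q^{1+2\beta})=o(q^2)$.
- For $1/2\le\beta<1$, take $\log N=Aq^{1/(1-\beta)}$. The last term is at most $2CA^\beta q^{1/(1-\beta)}$.

For $\beta=1$, use mutation directly. Since $|c^*|\le d^q$, condition (G1) gives $\nu(c^*)\ge\exp(-Cqd^q)$. Also $\mu_t\ge t^{-1/2}$ for large $t$. Lemma 3.1.1.1 now yields $\log T_q=O(qd^q)$.

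This completes the proof of statements 3–6.

**4.4.2. Remark.** Suppose that the alphabet is interpreted in a set of $q$ values, such as the possible output vectors on a training set, and that $\Phi$ depends only on the value of a creature. Then $\Phi\in\mathcal I_q$. To see this, start with one terminal for each terminal value. Add a creature whenever a function applied to creatures already chosen gives a new value. Every attainable value is reached, and all subtrees of chosen creatures are themselves chosen.

Conversely, the needle is of this form with $H+2$ values. Let $x$ have value $0$, let $a(j,\dots,j)=j+1$ for $j<H$, and let everything else give an error value. Hence statements 1–4 of Theorem 1.2.1 also hold for the class of problems with $q$ values.

**4.5. Convergence is retained.** The following argument is a time-dependent version of the flow inequalities in [14, Secs. 3.4, 4.3]. All clocks in Theorem 1.2.1 satisfy $\sum_t\mu_t=\infty$.

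Fix an instance. Let $y_t$ be the probability that the population after generation $t$ contains a non-optimal creature. Lemma 3.1.1 gives, for large $t$ and an instance-dependent $\alpha>0$,

$$y_t\le(1-\alpha\mu_t)y_{t-1}+C\mu_t\tau(t)^{-\gamma}.$$

Since $\sum_t\mu_t=\infty$ and $\tau(t)\to\infty$, it follows that $y_t\to0$.

Let $z_t$ be the probability that this population is not uniform. Selection makes any population uniform with probability at least $s^{-s}$. A uniform population stays uniform unless a pair is touched. Therefore

$$z_t\le(1-s^{-s})z_{t-1}+2s\chi_t,$$

and $z_t\to0$. This completes the proof of Theorem 1.2.1.

**4.6. Conjecture.** Theorem 4.1.1 treats one family of targets, which suffices for the worst case. We expect a corresponding bound for every target $c$. Let $G(c)$ be the size of the smallest linear straight-line tree grammar for $c$. For the first generator in section 2.2, we conjecture that a needle at $c$ requires $\exp(\Omega(G(c)/\operatorname{polylog}|c|))$ evaluations under every schedule. We have not proved this. Our potential follows a single chain of doublings, and does not add the costs of parts assembled in parallel.

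## 5. CONCLUSION

For rank-based fitness and the generators considered here, the convergence theorem of Schmitt and Droste can be combined with a worst-case search time that is singly exponential in the circuit size of an optimum. Their own schedule takes doubly exponential time, as does every schedule without crossover. Running the same operators on a slower clock gives $d^{(d-1)q^2+O(q\log q)}$, and no schedule or population size does better, up to the error term.

Among clocks of speed $\beta$, the exponent stays quadratic exactly when $\beta\le1/2$, *i.e.*, while the clock reads at most about $\exp(\sqrt{\log t})$.
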